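# Partitioning for Parallel Matrix-Matrix Multiplication with Two Heterogeneous Processors: A Short Proof of the Optimal Shapes

Claude

*Autonomous unpublished manuscript*

*Abstract*—When two processors multiply square, identically partitioned matrices, no partition communicates less than the better of two shapes with the same loads: the Straight-Line and the Square-Corner. DeFlumere, Lastovetsky and Becker obtained this theorem by repeatedly rearranging a partition and classifying the shapes at which the process stops.

This paper proves it in a few lines, with no rearrangement and no classification. If some row and some column each have a single owner, then one processor is confined to the crossings of the shared rows with the shared columns. The arithmetic-geometric mean inequality finishes the proof. The same observation shows that the two shapes minimize execution time for all five algorithms of the original work, assuming constant speeds, linear communication cost and, as in that work, real side lengths for the two shapes. For total communication volume we also give the exact integer optimum.

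*Keywords*—Parallel Matrix Multiplication; Matrix Partitioning; Heterogeneous Computing; Communication Lower Bounds

## I. Introduction

Parallel Matrix-Matrix Multiplication (MMM) on heterogeneous processors requires a partition that gives each processor a suitable load while moving little data. Early work assigned a rectangle to each processor, and finding the best such partition is NP-complete [1]. For two processors the rectangular partition is the Straight-Line, which cuts the matrix into two strips. Becker and Lastovetsky [2] showed that it can be beaten by the Square-Corner, in which the slower processor takes a square and the faster one takes the rest.

DeFlumere, Lastovetsky and Becker [3] then showed that no third shape has a lower communication volume. Their proof introduces a *push* operation in four directions and checks that it never increases communication. It lists fifteen terminal partitions, reduces them to three canonical forms, and eliminates one form using [2]. This line of work is surveyed in [4]. We know of no published proof of the theorem by another method. The proof given here replaces all of these steps with one observation about crossing lines.

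That observation has precedents. The closest we know is in an NP-completeness proof of Knigge and Bisseling [5, Lemma 2.4 and Proposition 2.5]. They note that when the edges of a clique are two-colored, the vertices that see only one color all see the same one, so the other color occurs only between the remaining vertices. Theorem 3.2 below is the counterpart for a complete bipartite graph. Counting two-colored rows and columns is also a familiar way to bound cuts in a mesh, and our volume bound has the same form as the planar edge-isoperimetric inequality of Bollobás and Leader [6]. The final inequality is the usual half-perimeter bound, used in [1], [2]. We claim no novelty for these devices, and none of the cited results is used in our proofs.

The main contribution is the short proof of the central theorem of [3], its Theorem 3.1. We also derive the companion Theorems 4.1, 5.1, 6.1 and 7.1 of [3], and show that the two shapes are optimal for execution time under each of the five algorithms. Only two processors are considered.

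Section II sets out the model. Section III contains the whole proof of the central theorem. Sections IV–VI treat the other algorithms, and Section VII concludes.

## II. Theoretical Results

### A. Mathematical Model

We use the model of [3].

1) The $N\times N$ matrices $A$, $B$ and $C=AB$ are divided in the same way between Processors $P$ and $Q$. A *partition* is any assignment of the $N^2$ positions to the processors, and $|X|$ is the number of positions owned by $X$.
2) Processors $P$ and $Q$ compute $u$ and $v$ elements of $C$ per unit time, where $u\ge v>0$. Their power ratio is $r=u/v$.
3) Sending one element takes time $\beta>0$.

The computation time is
$$W=\max\left(|P|/u,\ |Q|/v\right).$$
The load is *balanced* when $|Q|=N^2/(r+1)$.

### B. Partition Metrics

A *line* is a row or a column. It is *clean* if one processor owns all of it, and *dirty* otherwise. Let $a$ be the number of dirty rows and $b$ the number of dirty columns.

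Computing $C[i,j]$ takes row $i$ of $A$ and column $j$ of $B$. Each processor therefore sends its elements of $A$ in dirty rows and its elements of $B$ in dirty columns. If $V_X$ is the number of elements sent by $X$, the total volume of communication is
$$V=V_P+V_Q=N(a+b). \tag{1}$$

A position is *free* if its row and its column are both clean, so that it can be computed without communication. Let $F_X$ be the number of free positions owned by $X$.

### C. The Two Shapes

In the Straight-Line, $Q$ owns some but not all of the columns in full. In the Square-Corner, $Q$ owns a $q\times q$ square with $0\le q<N$. Writing $s=|Q|$, their metrics are as follows.

| Shape | $V_P$ | $V_Q$ | $V$ | $F_P$ | $F_Q$ |
|---|---|---|---|---|---|
| Straight-Line | $N^2-s$ | $s$ | $N^2$ | $0$ | $0$ |
| Square-Corner, $q=\sqrt s$ | $2q(N-q)$ | $2q^2$ | $2Nq$ | $(N-q)^2$ | $0$ |

As in [3], the side lengths of these two shapes may be real numbers, with costs given by the table. The lower bounds below hold for every partition of the discrete matrix. They are attained on that matrix whenever the relevant side length is an integer, and Theorem 3.4 settles the remaining cases for total volume.

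## III. Serial Communication with Barrier - SCB

Here the processors send one after the other and then compute, so $T_{exe}=\beta V+W$. The volume $V$ is symmetric in the two processors, so in bounding it we may assume that $Q$ has the smaller share.

**Theorem 3.1 (Arbitrary Partition):** Every partition with $|Q|=s\le N^2/2$ satisfies
$$V\ \ge\ \min\left(N^2,\ 2N\sqrt s\right).$$
That is, its volume is at least that of the better of the Straight-Line and the Square-Corner with the same loads.

The proof rests on the following observation.

**Theorem 3.2 (Crossing):** If a partition has a clean row and a clean column, then one of the processors, $X$, has no element on any clean line, and
$$|X|\ \le\ ab\ \le\ \left(\frac{a+b}{2}\right)^2. \tag{2}$$

*Proof:* The clean row and the clean column cross, so they have the same owner. Every clean line crosses one of these two, so it has that owner as well. The other processor, $X$, is therefore confined to the $ab$ positions where a dirty row crosses a dirty column. ∎

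*Proof of Theorem 3.1:* If $V<N^2$, then $a+b<N$ by (1), so there is a clean row and a clean column. By (2), $s\le|X|\le(V/2N)^2$, which gives $V\ge 2N\sqrt s$. ∎

This completes the proof of the central theorem. The rest of the paper draws consequences.

**Theorem 3.3 (SCB):** For every partition, some Straight-Line or Square-Corner has no greater SCB execution time. At balanced load, the Square-Corner is optimal for $r\ge3$ and the Straight-Line for $r\le3$.

*Proof:* If $|Q|>|P|$, exchange the two shares. This leaves $V$ unchanged and, since $u\ge v$, does not increase $W$. Theorem 3.1 now supplies one of the two shapes with the same $W$ and no greater $V$. At balanced load, $2N\sqrt s=2N^2/\sqrt{r+1}$, which is less than, equal to or greater than $N^2$ according as $r>3$, $r=3$ or $r<3$. ∎

The assumption in [3] that $Q$ can form a rectangle was not needed above. Without any such assumption, the argument gives the exact discrete optimum.

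**Theorem 3.4 (Integer Partitions):** Let $s$ be an integer with $1\le s\le N^2/2$. Put $d=\lceil2\sqrt s\,\rceil$, and let $\varepsilon=0$ if $N$ divides $s$ and $\varepsilon=1$ otherwise. The least volume of a partition with $|Q|=s$ is $N\min(d,\ N+\varepsilon)$.

*Proof:* If there is a clean row and a clean column, (2) gives $a+b\ge d$. Otherwise, by symmetry, assume all rows are dirty. Then $a+b\ge N$, and equality requires every column to be clean, which forces $N$ to divide $s$. This proves the lower bound.

Filling columns with $Q$ one after another gives $a+b\le N+\varepsilon$. Alternatively, place $Q$ inside a $\lfloor d/2\rfloor\times\lceil d/2\rceil$ corner block. The block fits because $d\le2N$, it has $\lfloor d^2/4\rfloor\ge s$ positions, and it gives $a+b\le d$. ∎

## IV. Parallel Communication with Barrier - PCB

Now both processors send at once, so $T_{exe}=\beta M+W$, where $M=\max(V_P,V_Q)$.

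**Theorem 4.1 (Arbitrary Partition):** Every partition with $|Q|=s\le N^2/2$ satisfies
$$M\ \ge\ \min\left(N^2-s,\ \max\left(2q(N-q),\,2q^2\right)\right),\qquad q=\sqrt s.$$
The two terms are the values of $M$ for the Straight-Line and the Square-Corner.

*Proof:* If every element of $P$ lies on a dirty line, then $M\ge V_P\ge|P|=N^2-s$. Otherwise $P$ has an element whose row and column are both clean, so Theorem 3.2 applies with $X=Q$. Each position of $Q$ is then in a dirty row and a dirty column, giving $V_Q=2q^2$. By (1) and (2), $V_P=N(a+b)-2q^2\ge2q(N-q)$. ∎

**Theorem 4.2 (PCB):** For every partition, some Straight-Line or Square-Corner has no greater PCB execution time. At balanced load, the Square-Corner is optimal for $r\ge2$ and the Straight-Line for $r\le2$.

*Proof:* The first claim follows as in Theorem 3.3, with $M$ in place of $V$. For the second, note that $2q(N-q)<N^2-q^2$ for all $q<N$. The comparison is therefore decided by $2s$ against $N^2-s$, and at balanced load $2s\le N^2-s$ exactly when $r\ge2$, with equality at $r=2$. ∎

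## V. Serial and Parallel Communication with Bulk Overlap - SCO and PCO

In these algorithms, free positions are computed during communication. The communication time is $K=\beta V$ for SCO and $K=\beta M$ for PCO, and
$$T_{exe}=\max\left(\frac{|P|}{u},\ \frac{|Q|}{v},\ K+\frac{|P|-F_P}{u},\ K+\frac{|Q|-F_Q}{v}\right). \tag{3}$$
For the Square-Corner this is equation (7) of [3].

The statements of [3] on arbitrary partitions for these algorithms concern communication alone, so they are covered by Theorems 3.1 and 4.1 above. We prove the corresponding statement for execution time.

**Theorem 5.1 (Arbitrary Partition):** For every partition, under either SCO or PCO, some Straight-Line or Square-Corner, possibly with different loads, has no greater execution time.

*Proof:* Suppose first that all rows or all columns are dirty. Then no position is free, $V_P\ge|P|$ and $V_Q\ge|Q|$. By (3), the Straight-Line with the same loads is no slower.

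Otherwise take $X$ from Theorem 3.2, let $Y$ be the other processor, and put $z=\sqrt{|X|}\le(a+b)/2<N$. Then
$$V_X=2z^2,\qquad V_Y=N(a+b)-2z^2\ge2z(N-z),$$
$$F_X=0,\qquad F_Y=(N-a)(N-b)\le\left(N-\frac{a+b}{2}\right)^2\le(N-z)^2.$$
Hence giving $X$ a square of side $z$ is no slower. If $X=Q$, this is a Square-Corner and we are done.

It remains to show that a square of side $z$ owned by $P$ can be replaced by a square owned by $Q$. For either owner, the communication time $K(z)$ is $2\beta Nz$ under SCO and $2\beta\max(z(N-z),z^2)$ under PCO. Both functions are nondecreasing on $[0,N]$. Let $T$ be the execution time when $P$ owns the square, and put $t=T-K(z)$, so that $0\le t\le T$. By (3),
$$z^2\le ut,\qquad N^2-z^2\le vT,\qquad 2z(N-z)\le vt. \tag{4}$$

Give $Q$ a square of side $q$, where $q^2=\min(z^2,vt)$. Since $K(q)\le K(z)$ and $q^2\le vt$, this Square-Corner finishes by time $T$ provided that
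$$N^2-q^2\le uT\qquad\text{and}\qquad 2q(N-q)\le ut.$$
If $q=z$, both follow from (4) and $v\le u$. Otherwise $q<z$ and $q^2=vt$. Using (4), and the fact that $2Nq-q^2$ increases on $[0,N]$,
$$N^2-q^2=z^2+(N^2-z^2)-vt\ \le\ ut+v(T-t)\ \le\ uT,$$
$$2q(N-q)=(2Nq-q^2)-vt\ \le\ (2Nz-z^2)-2z(N-z)=z^2\ \le\ ut.$$
∎

*Remark:* Theorems 5.2 and 6.2 of [3] assert further that with bulk overlap the Square-Corner always wins. This requires a restriction on the communication cost, so the Straight-Line cannot be dropped from Theorem 5.1. Take $u=v=N^2$ and $\beta N^2=1/5$, which is $r=1$ and $c=N/5$ in the notation of [3], and write $y=q/N$.

- Under SCO, the balanced Straight-Line takes time $0.7$. By (3), the Square-Corner takes at least $1-y^2\ge0.75$ for $y\le0.5$, at least $2.4y-2y^2>0.7$ for $0.5<y<0.7$, and at least $0.4y+y^2\ge0.77$ for $y\ge0.7$.
- Under PCO, the balanced Straight-Line takes time $0.6$. The Square-Corner takes at least $1-y^2\ge0.64$ for $y\le0.6$, at least $2y-1.6y^2\ge0.616$ for $0.6<y<0.7$, and at least $1.4y^2\ge0.686$ for $y\ge0.7$.

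## VI. Parallel Interleaving Overlap - PIO

This algorithm proceeds in $N$ steps, sending the data for each step while the previous one is computed. Step $k$ needs $a$ elements of column $k$ of $A$ and $b$ elements of row $k$ of $B$ to be sent, which is $V/N$ elements in all. Thus
$$T_{exe}=\frac{\beta V+(N-1)\max(\beta V,\,W)+W}{N}. \tag{5}$$
For the two shapes this gives equations (20) and (21) of [3].

**Theorem 6.1 (PIO):** For every partition, some Straight-Line or Square-Corner has no greater PIO execution time. At balanced load, the Square-Corner is optimal for $r\ge3$ and the Straight-Line for $r\le3$.

*Proof:* Expression (5) depends on the partition only through $V$ and $W$, and it increases in each. The proof of Theorem 3.3 therefore applies unchanged. ∎

## VII. Conclusions and Future Work

The two optimal shapes correspond to two alternatives. Either all rows or all columns are dirty, and the Straight-Line communicates no more. Or a clean row crosses a clean column, which confines one processor to an $a\times b$ set of positions, and a square communicates no more. This proves the central theorem of [3] directly and, in the same model, gives optimality of the two shapes for execution time under all five algorithms.

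With three or more processors, crossing clean lines still share an owner. However, the cost of a dirty line then depends on how many processors it meets, so further ideas are needed. Whether similar counting can replace the push technique in that setting is left open.
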